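\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,float,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fa}{\mathfrak a}
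\newcommand{\fb}{\mathfrak b}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Minimax Accuracy of the Deep Bootstrap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep bootstrap of Chang, Jiao, Kang and Shi fits a conditional generative model, regenerates the responses at the observed covariates, and refits. For $\beta$-H\"older conditional densities with $d$ covariates and $q$ responses, its Wasserstein error for the regression function was bounded, up to logarithms, by the density estimation rate $\epsilon_n=n^{-\beta/(2\beta+d+q)}$. We determine how far this bound can be improved by any fitting rule. Among rules that are minimax in total variation, the optimal rate is $\epsilon_n^{1+q/d}$, plus $N^{-1/2}$ if the fitted mean is computed from $N$ generated responses. Under the original hypothesis that the fitted density stays in a H\"older ball, the optimal rate is the slower $n^{-\beta/(2\beta+d)}$. Both results extend to the whole error process, indexed by $\gamma$-H\"older functions of the response. In particular, at total-variation risk $s$ the smallest bootstrap error has order $(ns^2)^{-\min\{\beta/d,\,(\beta+\gamma)/(d+q)\}}$, with a logarithmic gap only at $\gamma=\beta q/d$. The lower bounds hold for every estimator of the sampling law. The trade-off is attained, for all $\gamma$ at once, by a randomized conditional density estimator. Up to a superpolynomially small total-variation distance, its error is a deterministic bias plus a Gaussian process of known law, and its bootstrap error is the same Gaussian process.

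\vspace{0.5cm}\noindent{\bf KEY WORDS}: Bootstrap, Conditional generative model, Minimax lower bound, Wasserstein distance, Pivot.
\end{abstract}

\section{Introduction}

A fitted generative model can be used to assess uncertainty as well as to predict. One simulates new data from the model, repeats the analysis, and reads the variability of the result as a proxy for the unknown estimation error. This is the bootstrap principle of \citet{efron}, with a learned resampling distribution. The model then has two tasks. It should be close to the truth, and the error it makes on its own synthetic data should be distributed like the error it makes on real data. We ask how well one model can do both.

We work in the setting of \citet{chang}. The data $(X_i,Y_i)_{i=1}^n$ are i.i.d.\ in $[-1,1]^d\times[-1,1]^q$, and the conditional density $p(y|x)$ is $\beta$-H\"older. The regression function is $f(x)=\int y_1\,p(y|x)\dd y$. The minimax rates for $p$ in average total variation and for $f$ are, respectively,
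\[
\epsilon_n:=n^{-\frac{\beta}{2\beta+d+q}},\qquad r_n:=n^{-\frac{\beta}{2\beta+d}}.
\]
The deep bootstrap fits a conditional diffusion model $\wh p$ and estimates $f(x)$ by the average $\wh f_n(x)$ of $n$ generated responses. It then draws $Y_i^*\sim\wh p(\cdot|X_i)$ and repeats the procedure to obtain $\wh f_n^*(x)$. Theorem 3.6 of \citet{chang} gives the total-variation rate $\epsilon_n\log^{19/2}n$ for $\wh p$. Their Theorem 3.7, which concerns $q=1$, states that
\begin{equation}\label{eq:source}
\E\int\cW_1\Big(\Law\big(\wh f_n(x)-f(x)\big),\Law^*\big(\wh f_n^*(x)-\wh f_n(x)\big)\Big)p_X(x)\dd x\lesssim\epsilon_n\log^{19/2}n,
\end{equation}
under a hypothesis that places $\wh p$ almost surely in a fixed H\"older ball.

They prove that the exponent for the density is optimal, but give no lower bound for \eqref{eq:source}. The proof of \eqref{eq:source} shows that each of the two laws is close to a point mass at zero, so it does not use any resemblance between them. This leaves open how small the distance can be, and whether the H\"older hypothesis on $\wh p$ affects the answer.

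We settle both questions. For example, if $d=q=\beta=1$, then \eqref{eq:source} has polynomial rate $n^{-1/4}$. The best rate under the H\"older hypothesis is $n^{-1/3}$. Without that hypothesis, and with the density still estimated at the minimax rate, it is $n^{-1/2}$.

\subsection{Contributions}
\begin{itemize}
\item We find the trade-off between the total-variation risk of a conditional density estimator and the accuracy of its bootstrap (Theorem \ref{thm:frontier}). There is a phase transition in the smoothness of the response functionals. For a minimax estimator, the rate $\epsilon_n$ cannot be improved over all bounded functionals jointly, whereas smooth functionals admit the rate $\epsilon_n^{1+q/d}$.
\item For the regression function we also obtain the trade-off in Kolmogorov distance, which is scale free (Theorem \ref{thm:reg}). At risk $s$, the smallest error has order $(r_n/s)^{1+2\beta/d}$.
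\item We show that confining the fit to a H\"older ball costs a power of $n$ for the regression function, and we give the resulting exponent for every class of functionals considered (Theorem \ref{thm:holder}). Together with a sharp account of the Monte Carlo step, this yields the best possible forms of \eqref{eq:source} (Corollary \ref{cor:answer}).
\end{itemize}
The lower bounds cover all fitting rules, including diffusion models. The upper bounds are attained by estimators built for this purpose. We do not claim that the score-matching minimizer of \citet{chang} attains them.

\subsection{Related Work}

\noindent\textbf{Bootstrap.}
Consistency of generative bootstraps is proved by \citet{tran} for M-estimators and isotonic regression, and by \citet{lin} for empirical processes. \citet{liang} treat high-dimensional linear models. These works address consistency, while our question concerns optimal rates over all fitting rules. Higher-order accuracy in nonparametric regression is classically studied through Edgeworth expansions \citep{hall}. \citet{calonico} find the minimax coverage error within a class of Wald-type local polynomial intervals. The view of the bootstrap as an estimator of a sampling law, subject to minimax bounds, goes back to \citet{beran}.

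\medskip\noindent\textbf{Lower Bounds.}
The expression $(ns^2)^{-\beta/d}$ is the familiar bias of a local polynomial estimator with standard deviation $s$. \citet{low} and \citet{derumigny} prove that such a bias--variance trade-off is unavoidable in Gaussian white noise, and theirs are the closest earlier lower bounds. We use their change-of-expectation idea. We combine it with Assouad's method \citep{tsybakov} and with the observation, exploited by \citet{leeb}, that a sampling law cannot be estimated if it varies between indistinguishable parameters. A bound on bias does not settle our problem in either direction. A bootstrap may reproduce part of the bias, and it may misjudge the variance and the shape of the law. Asking one density estimator to be minimax and to serve many functionals is in the spirit of the plug-in property of \citet{bickel}.

\medskip\noindent\textbf{Reductions Between Experiments.}
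Our estimator converts counts into nearly Gaussian observations of known variance. The strategy of finding an exact signed kernel and discarding its negative part is taken from \citet{lou}, who apply it to Laplace, Erlang and uniform location models. Because the deep bootstrap reuses the covariates, we need a version for inputs that share a mean but not a distribution. The response basis is of the type introduced by \citet{alpert}, and the resolutions are arranged as in sparse-grid approximation.

\subsection{Preliminary}

\noindent\textbf{Notations.}
Put $\cX=[-1,1]^d$, $\cY=[-1,1]^q$ and $\langle g,u\rangle=\int_\cY gu$. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,q,\gamma$ and the constants of Assumptions \ref{ass:density}--\ref{ass:design}, and on nothing else. Upper bounds are asserted for all $n$ above a threshold with the same dependence.

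\begin{definition}[H\"older norm]
For $\beta>0$ and $r=\lceil\beta\rceil-1$, let
\[
\|h\|_{\cH^\beta}:=\max_{|\alpha|\le r}\|\partial^\alpha h\|_\infty+\max_{|\alpha|=r}\sup_{z\ne z'}\frac{|\partial^\alpha h(z)-\partial^\alpha h(z')|}{\|z-z'\|^{\beta-r}}.
\]
\end{definition}

\begin{definition}[Learner and deep bootstrap]
A learner is a measurable rule that maps $n$ pairs and an independent random seed to a conditional density $\wh p(y|x)$ on $\cY$. Let $\mathscr F$ be generated by the data and the seed. Given $\mathscr F$, draw $Y_i^*\sim\wh p(\cdot|X_i)$ independently. The same learner, applied to $(X_i,Y_i^*)_{i=1}^n$ with a fresh seed, returns $\wh p^*$. We write $\Law^*$ for laws conditional on $\mathscr F$, and $\wh f,\wh f^*$ for the regression functions of $\wh p,\wh p^*$.
\end{definition}

\begin{definition}[Test classes and Wasserstein distance]
Define classes of functions on $\cY$ by
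\[
\cG_0=\{g:\|g\|_\infty\le1\},\qquad \cG_\gamma=\{g:\|g\|_{\cH^\gamma}\le1\}\ \ (0<\gamma<\infty),\qquad \cG_\infty=\{y\mapsto y_1\}.
\]
Thus the index $\gamma=\infty$ stands for the regression function. For $u\in L^1(\cY)$, let $\|u\|_{\cG_\gamma}=\sup_{g\in\cG_\gamma}|\langle g,u\rangle|$. For laws $\mu,\nu$ on $L^1(\cY)$, let
\[
\cW_{\cG_\gamma}(\mu,\nu):=\sup\Big\{\int F\dd(\mu-\nu):\ |F(u)-F(u')|\le\|u-u'\|_{\cG_\gamma}\text{ for all }u,u'\Big\}.
\]
\end{definition}

\begin{definition}[Risk and bootstrap error]
Let $\mathsf L_{p,x}=\Law((\wh p-p)(\cdot|x))$ and $\wh{\mathsf L}_x=\Law^*((\wh p^*-\wh p)(\cdot|x))$. With $\cP$ and $p_X$ as in Section \ref{sec:theory}, put
\[
\cR_\gamma:=\sup_{p\in\cP}\E\int\|(\wh p-p)(\cdot|x)\|_{\cG_\gamma}\,p_X(x)\dd x,\qquad
\cE_\gamma:=\sup_{p\in\cP}\E\int\cW_{\cG_\gamma}(\mathsf L_{p,x},\wh{\mathsf L}_x)\,p_X(x)\dd x.
\]
Define $\cK$ like $\cE_\infty$, using the Kolmogorov distance between $\Law(\wh f(x)-f(x))$ and $\Law^*(\wh f^*(x)-\wh f(x))$.
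\end{definition}

Here $\cR_0$ is twice the total-variation risk and $\cR_\infty$ is the mean absolute regression error. The quantity $\cE_\infty$ is the worst case of the left side of \eqref{eq:source}, with exact means in place of Monte Carlo averages. All errors have norm at most $2$, so the bounded-Lipschitz distance lies between $\cW_{\cG_\gamma}/2$ and $\cW_{\cG_\gamma}$ and has the same rates.

\subsection{Outlines}
Section \ref{sec:method} constructs the learner, Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Method}\label{sec:method}

The noise in an ordinary estimator has a law that depends on $p$, and the bootstrap inherits the error of estimating that law. We remove this dependence by randomization, at a constant-factor cost in the risk bound. We also arrange that the learner has no bias on data generated from its own fit.

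\subsection{Gaussianization}

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For an integer $z\ge0$, define
\[
k_z:=\Big(1-\frac{\mathrm d}{\mathrm dt}\Big)^z\varphi_\sigma,\qquad \bar k_z:=\frac{\max\{k_z,0\}}{\int\max\{k_z,0\}}.
\]
The function $k_z$ integrates to one, and $\bar k_z$ is a probability density. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$.

\begin{algorithm}[H]
\caption{Gaussianization}\label{alg:gauss}
\begin{algorithmic}
\STATE 1. {\bf Input:} an integer $K\ge1$, a number $\varpi>0$, and $V_1,\dots,V_{4K}\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$.
\STATE 2. Draw $\nu\sim\mathrm{Poisson}(K)$ and set $Z_j^\pm=\#\{i\le\min(\nu,4K):V_i=\pm\mathbf e_j\}$.
\STATE 3. With $\sigma^2=32K\varpi$, draw the $2m$ variables $T_j^\pm\sim\bar k_{Z_j^\pm}$ independently.
\STATE 4. {\bf Output:} $\wh\theta=\big((T_j^+-T_j^-)/K\big)_{j\le m}$.
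\end{algorithmic}
\end{algorithm}

\subsection{Bootstrap via a Pivotal Learner}\label{sec:learner}

\noindent\textbf{Response Basis.}
Let $k_0=\lceil\beta q\rceil$. For $\ell\ge0$, let $\mathbb V_\ell$ consist of the functions that are polynomials of total degree at most $k_0$ on each cell of the dyadic partition of $\cY$ into $2^{\ell q}$ cubes. Let $\mathbb V_{-1}$ be the constants. Choose an orthonormal basis $(e_{\ell j})_{j\le m_\ell}$ of $\mathbb V_\ell\ominus\mathbb V_{\ell-1}$. For $\ell\ge1$, we obtain it by rescaling one fixed basis of $\mathbb V_1\ominus\mathbb V_0$ to every cube of generation $\ell-1$. Then, for a constant $C_e$,
\begin{equation}\label{eq:basis}
m_\ell\le C_e2^{\ell q},\qquad \sum_j|e_{\ell j}(y)|\le C_e2^{\ell q/2},\qquad \|e_{\ell j}\|_1\le C_e2^{-\ell q/2}.
\end{equation}

\noindent\textbf{Covariate Interpolation.}
Let $r=\lceil\beta\rceil-1$, and let $D$ be the number of multi-indices $\alpha\in\mathbb N_0^d$ with $|\alpha|\le r$. Choose $D$ points of $(-1,1)^d$ whose Vandermonde matrix for these monomials is invertible. By continuity, they have disjoint closed neighborhoods $B_1,\dots,B_D\subset(-1,1)^d$, balls of one radius, on whose product the inverse matrix is bounded. Hence for $\mathbf u=(u_1,\dots,u_D)\in\prod_tB_t$ there are continuous weights $h_{\alpha t}(\mathbf u)$ and a constant $H$ with
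\begin{equation}\label{eq:weights}
\sum_t|h_{\alpha t}(\mathbf u)|\le H,\qquad \sum_th_{\alpha t}(\mathbf u)\,u_t^{\alpha'}=\mathbf 1\{\alpha=\alpha'\}\quad(|\alpha|,|\alpha'|\le r).
\end{equation}

\noindent\textbf{Tuples.}
Take positive integers $L,M_0,\dots,M_L$. Put
\[
w_\ell=\frac{1}{4(1+\min\{\ell,L-\ell\})^2},\qquad n_\ell=\lfloor w_\ell n\rfloor,\qquad K_\ell=\Big\lfloor\frac{c_X\operatorname{vol}(B_1)\,n_\ell}{8DM_\ell^d}\Big\rfloor,
\]
where $c_X$ is the lower bound on the design density. Since $\sum_\ell w_\ell<1$, we can split the sample by index into disjoint blocks of sizes $n_0,\dots,n_L$.

At level $\ell$, partition $\cX$ into $M_\ell^d$ equal cubes $Q$, with centers $x_Q$ and local coordinates $u_Q(x)=M_\ell(x-x_Q)$. The sets $u_Q^{-1}(B_t)$ are the \emph{windows} of $Q$. Let $\Omega$ be the event that, for every $\ell$, each window of level $\ell$ contains at least $4DK_\ell$ covariates of block $\ell$.

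On $\Omega$, the $i$-th \emph{tuple} of $Q$ consists of the $i$-th observation of block $\ell$ in each of its $D$ windows, for $i\le4DK_\ell$. Allot $4K_\ell$ tuples to each $\alpha$, in a fixed order. For a tuple $(x_t,y_t)_{t\le D}$ allotted to $(\ell,Q,\alpha)$, define
\begin{equation}\label{eq:v}
v_j=\sum_{t=1}^Dh_{\alpha t}\big(u_Q(x_1),\dots,u_Q(x_D)\big)\,e_{\ell j}(y_t),\qquad j\le m_\ell.
\end{equation}
By \eqref{eq:basis} and \eqref{eq:weights}, $\sum_j|v_j|\le A_\ell:=HC_e2^{\ell q/2}$. The \emph{mark} of the tuple is an independently drawn vector equal to $\operatorname{sign}(v_j)\mathbf e_j$ with probability $|v_j|/A_\ell$, and to $0$ with the remaining probability. Finally, a coefficient array $c$ defines
\[
p[c](y|x):=2^{-q}+\sum_{\ell=0}^L\sum_Q\mathbf 1\{x\in Q\}\sum_{\alpha,j}c_{\ell Q\alpha j}\,u_Q(x)^\alpha e_{\ell j}(y),
\]
which integrates to one in $y$.

\medskip\noindent\textbf{Tuning.}
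For a target risk $s\in[r_n,1/\log n]$, put $\bar s=\max\{s,\epsilon_n\}$ and $J=n\bar s^2$, and take
\begin{equation}\label{eq:tuning}
L=\Big\lceil\frac{\log_2J}{d+q}\Big\rceil,\qquad M_0=\big\lceil(ns^2)^{1/d}\big\rceil,\qquad M_\ell=\big\lceil(Jw_\ell^32^{-\ell q})^{1/d}\big\rceil\quad(1\le\ell\le L).
\end{equation}
Low response frequencies thus receive a fine covariate resolution, and high frequencies a coarse one.

\begin{algorithm}[H]
\caption{The Pivotal Learner}\label{alg:learner}
\begin{algorithmic}
\STATE 1. {\bf Input:} the data, $s$, and the constants $\beta,C_u,c_X$ of Section \ref{sec:theory}.
\STATE 2. If $\Omega$ fails, return $\wh p=2^{-q}$. Otherwise form the tuples and draw their marks.
\STATE 3. For each $(\ell,Q,\alpha)$, apply Algorithm \ref{alg:gauss} to its marks, with $K=K_\ell$, $\varpi=\varpi_\ell:=2C_u2^{-\ell q}$ and an independent seed. Call the output $(\wh c_{\ell Q\alpha j})_{j\le m_\ell}$.
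\STATE 4. {\bf Output:} $\wh p=p[\wh c]$ if $0\le p[\wh c]\le2C_u$ everywhere, and $\wh p=2^{-q}$ otherwise.
\end{algorithmic}
\end{algorithm}

The resampling scheme is unchanged: we keep the covariates, regenerate the responses from $\wh p$, and rerun Algorithm \ref{alg:learner}.

\section{Theory}\label{sec:theory}

We use the conditions under which \citet{chang} prove their minimax result for the density.

\begin{assumption}[Conditional Density]\label{ass:density}
Fix $\beta>0$, $0<C_l<2^{-q}<C_u$ and $R>2^{-q}$. The class $\cP$ consists of the conditional densities on $\cY$ with $C_l\le p\le C_u$ and $\|p\|_{\cH^\beta}\le R$ on $\cY\times\cX$.
\end{assumption}

\begin{assumption}[Design]\label{ass:design}
The covariate law $P_X$ has a fixed density $p_X\ge c_X>0$ on $\cX$.
\end{assumption}

\subsection{Convergence of the Pivotal Learner}

\begin{lemma}[Gaussianization Error]\label{lem:gauss}
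Suppose that the inputs $V_i$ of Algorithm \ref{alg:gauss} are independent with a common mean $\theta$, and that $\Pbb(V_i=\mathbf e_j)\le\varpi$ and $\Pbb(V_i=-\mathbf e_j)\le\varpi$ for all $i,j$. Then
\[
\TV\big(\Law(\wh\theta),\ \mathcal N(\theta,64\varpi K^{-1}\mathbf I_m)\big)\le6me^{-2K\varpi}+e^{-2K}.
\]
\end{lemma}

\begin{theorem}[Pivotal Error Process]\label{thm:pivot}
Let $r_n\le s\le1/\log n$, and let $\wh p$ be given by Algorithm \ref{alg:learner}. There is a centered Gaussian process $G(y|x)$, whose law does not depend on $p$, with the following property. For each $p\in\cP$ there is a deterministic function $b_p(y|x)$ such that, with $\delta_n=\exp(-c\log^2n)$ for a constant $c>0$,
\begin{align*}
\TV\big(\Law(\wh p-p),\Law(b_p+G)\big)&\le\delta_n,\\
\TV\big(\Law^*(\wh p^*-\wh p),\Law(G)\big)&\le\delta_n\quad\text{with probability at least }1-\delta_n.
\end{align*}
Uniformly in $p$ and $x$,
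\begin{equation}\label{eq:sizes}
\begin{gathered}
\|b_p(\cdot|x)\|_\infty\lesssim\epsilon_n,\qquad \E\|G(\cdot|x)\|_2^2\lesssim\bar s^2,\\
|\langle y_1,b_p(\cdot|x)\rangle|\lesssim(ns^2)^{-\beta/d},\qquad \operatorname{Var}\langle y_1,G(\cdot|x)\rangle\asymp s^2.
\end{gathered}
\end{equation}
\end{theorem}

Thus, to every polynomial order, the bootstrap misses only the shift $b_p$. We show next that a discrepancy of this size is unavoidable.

\subsection{Minimax Accuracy of Bootstrap}

For $\gamma\in[0,\infty]$, define
\[
\fa(\gamma):=\min\Big\{\frac\beta d,\ \frac{\beta+\gamma}{d+q}\Big\},\qquad
\fb(\gamma):=\min\Big\{\frac\beta{2\beta+d},\ \frac{\beta+\gamma}{2\beta+d+q}\Big\}.
\]
The lower bounds in Theorems \ref{thm:frontier}--\ref{thm:holder} remain valid when $\wh{\mathsf L}_x$ is replaced by any randomized estimator of $\mathsf L_{p,x}$. They therefore also apply to iterated bootstraps, to analytic corrections, and to resampling from a second model.

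\begin{theorem}[Risk Versus Bootstrap Accuracy]\label{thm:frontier}
Let $\gamma\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $s\ge\epsilon_n$, every learner with $\cR_0\le s$ satisfies
\[
\cE_\gamma\gtrsim(ns^2)^{-\fa(\gamma)}.
\]
\item If $\epsilon_n\le s\le1/\log n$, then Algorithm \ref{alg:learner}, which does not depend on $\gamma$, satisfies
\[
\cR_0\lesssim s,\qquad\cE_\gamma\lesssim(ns^2)^{-\fa(\gamma)}.
\]
At $\gamma=\beta q/d$, the last bound carries an extra factor $\log^{1+6\beta/d}n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Risk $s$ allows about $ns^2$ coefficients to be estimated without shrinkage. For smooth functionals, it is best to spend them on a few response frequencies, which gives covariate resolution $(ns^2)^{-1/d}$. Rough functionals force them to be spread over all $d+q$ directions. The two biases coincide at $\gamma=\beta q/d$.
\end{remark}

As \citet{chang} note, a small unscaled distance does not by itself justify a confidence interval. The next result therefore includes a scale-free distance.

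\begin{theorem}[Regression Function]\label{thm:reg}
\leavevmode
\begin{enumerate}[(i)]
\item If $s\ge r_n$, every learner with $\cR_\infty\le s$ satisfies
\[
\cE_\infty\gtrsim(ns^2)^{-\beta/d},\qquad\cK\gtrsim(r_n/s)^{1+2\beta/d}.
\]
\item If $r_n\le s\le1/\log n$, then Algorithm \ref{alg:learner} satisfies $\cR_\infty\lesssim s$, $\cR_0\lesssim\max\{s,\epsilon_n\}$, and
\[
\cE_\infty\lesssim(ns^2)^{-\beta/d},\qquad\cK\lesssim(r_n/s)^{1+2\beta/d}.
\]
Moreover, if $\wh z_t(x)$ is the $t$-quantile of $\Law^*(\wh f^*(x)-\wh f(x))$, then
\[
\sup_{p\in\cP}\ \sup_{x\in\cX}\ \sup_{0<t<1}\big|\Pbb\{\wh f(x)-f(x)\le\wh z_t(x)\}-t\big|\lesssim(r_n/s)^{1+2\beta/d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
No learner that is rate-optimal for $f$ can have $\cK\to0$, while any diverging factor in $s/r_n$ suffices. At $s=\epsilon_n$, the optimal Kolmogorov error is $\epsilon_n^{q/d}$. For $d=1$, the coverage expansion of \citet{calonico} for robust bias-corrected intervals with bandwidth $h$ contains a term of order $(nh)^{-1}\asymp s^2$. No such term appears in (ii). This gain relies on randomization and on bounded responses, neither of which they assume.
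\end{remark}

\subsection{H\"older Fits and Monte Carlo Means}

We now add the two remaining features of \eqref{eq:source}, beginning with the hypothesis on the fitted density.

\begin{theorem}[Cost of a H\"older Fit]\label{thm:holder}
Let $\gamma\in[0,\infty]$.
\begin{enumerate}[(i)]
\item Let $\rho\ge1$. If $\|\wh p\|_{\cH^\beta}\le\rho$ almost surely under every $p\in\cP$, then, whatever the risk of the learner,
\[
\cE_\gamma\gtrsim(n\rho^2)^{-\fb(\gamma)}.
\]
\item There is a learner with values in $\cP$, depending on $\gamma$ and $p_X$, for which $\cR_0\lesssim\epsilon_n$ and $\cR_\gamma+\cE_\gamma\lesssim n^{-\fb(\gamma)}$. At $\gamma=\beta q/(2\beta+d)$, the last bound carries an extra factor $\log^2n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Estimating the sampling law by a point mass at zero has error $\cR_\gamma$. For H\"older fits, this trivial estimate already achieves the optimal exponent. To improve that exponent, the H\"older norm of the fit must be allowed to grow polynomially in $n$.
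\end{remark}

Next, let $\wh f_N(x)$ and $\wh f_N^*(x)$ average the first coordinates of $N$ fresh independent draws from $\wh p(\cdot|x)$ and $\wh p^*(\cdot|x)$. Let $\cE^{(N)}$ be the supremum over $\cP$ of the left side of \eqref{eq:source} with these averages. As in \citet{chang}, the bootstrap law here is conditional on both $\mathscr F$ and $\wh f_N(x)$.

\begin{lemma}[Monte Carlo Error]\label{lem:mc}
There is a constant $c_*>0$ such that every learner with $\cR_0\le c_*$ satisfies $\cE^{(N)}\asymp\cE_\infty+N^{-1/2}$ for all $N\ge1$.
\end{lemma}

Since $(n\epsilon_n^2)^{-\beta/d}=\epsilon_n^{1+q/d}$, Theorems \ref{thm:frontier} and \ref{thm:holder} and Lemma \ref{lem:mc} give the following.

\begin{corollary}[Optimal Rates for the Deep Bootstrap]\label{cor:answer}
Fix a sufficiently large constant $C$. With implied constants that also depend on $C$,
\[
\inf_{\cR_0\le C\epsilon_n}\cE^{(N)}\asymp\epsilon_n^{1+q/d}+N^{-1/2},\qquad
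\inf_{\cR_0\le C\epsilon_n,\ \|\wh p\|_{\cH^\beta}\le C}\cE^{(N)}\asymp r_n+N^{-1/2}.
\]
\end{corollary}

Table \ref{tab:rates} collects the exponents. They do not change if logarithmic factors are allowed in the risk.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{2.1}
\caption{Optimal exponents of $1/n$ for learners that are minimax in total variation}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Target & Fit in a fixed H\"older ball & Unrestricted fit\\
\midrule
All bounded functionals & $\dfrac{\beta}{2\beta+d+q}$ & $\dfrac{\beta}{2\beta+d+q}$\\
$\gamma$-H\"older functionals & $\dfrac{\beta+\min\{\gamma,\beta q/(2\beta+d)\}}{2\beta+d+q}$ & $\dfrac{\beta+\min\{\gamma,\beta q/d\}}{2\beta+d+q}$\\
Exact mean & $\dfrac{\beta}{2\beta+d}$ & $\dfrac{\beta(1+q/d)}{2\beta+d+q}$\\
Mean of $N=n$ draws & $\dfrac{\beta}{2\beta+d}$ & $\min\Big\{\dfrac12,\dfrac{\beta(1+q/d)}{2\beta+d+q}\Big\}$\\[6pt]
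\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The exponent in \eqref{eq:source} is the right one for bootstrapping the entire conditional distribution in total variation, but it can be improved for the regression function. Three things limit the improvement: the risk of the generator, the smoothness imposed on it, and the number of generated responses. We have matched each limit with a construction. Our constructions use the value of $\beta$, and their constants are not optimized. It remains open whether unmodified score matching attains the rate $r_n$ in \eqref{eq:source}, and which logarithmic factors are needed at the two critical values of $\gamma$.

\section*{Appendix}
\appendix
Section \ref{app:approx} bounds the approximation error, and Section \ref{app:upper} proves the upper bounds. Section \ref{app:lower} proves the lower bounds. Section \ref{app:aux} contains the proofs of Lemmas \ref{lem:gauss} and \ref{lem:mc}, which use nothing from the other sections.

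\section{Approximation Error}\label{app:approx}

Let $\Pi_\ell$ be the orthogonal projection onto $\mathbb V_\ell\ominus\mathbb V_{\ell-1}$, and put $\gamma'=\min\{\gamma,k_0+1\}$. Since $k_0+1>\beta q/d$, we have $\fa(\gamma')=\fa(\gamma)$ and $\fb(\gamma')=\fb(\gamma)$.

For $\ell\ge1$, the function $e_{\ell j}$ is supported in a cube of side $2^{2-\ell}$ and is orthogonal to polynomials of degree at most $k_0$. Taylor's formula and \eqref{eq:basis} therefore give, for $g\in\cG_\gamma$ and $p\in\cP$,
\begin{equation}\label{eq:decay}
|\langle e_{\ell j},g\rangle|\lesssim2^{-\ell(\gamma'+q/2)},\qquad|\langle e_{\ell j},p(\cdot|x)\rangle|\lesssim2^{-\ell(\beta+q/2)}.
\end{equation}
These bounds are trivial for $\ell=0$. Hence $\|\Pi_\ell g\|_2\lesssim2^{-\ell\gamma'}$. Also $y_1\in\mathbb V_0\ominus\mathbb V_{-1}$. So every $u\in L^2(\cY)$ with integral zero satisfies
\begin{equation}\label{eq:dual}
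\|u\|_{\cG_\gamma}\lesssim\sum_{\ell\ge0}2^{-\ell\gamma'}\|\Pi_\ell u\|_2,\qquad|\langle y_1,u\rangle|\lesssim\|\Pi_0u\|_2.
\end{equation}
Since $w_\ell^{-1}$ is at most both $4(1+\ell)^2$ and $4(1+L-\ell)^2$, for fixed $t\in\mathbb R$ and $t'\ge0$ we have
\begin{equation}\label{eq:sums}
\sum_{\ell=0}^L2^{\ell t}w_\ell^{-t'}\lesssim
\begin{cases}1,&t<0,\\ L^{1+2t'},&t=0,\\ 2^{Lt},&t>0.\end{cases}
\end{equation}

\begin{lemma}[Approximation Error]\label{lem:approx}
Let $p\in\cP$. Suppose that each $c_{\ell Q\alpha j}$ is an average of $\E_p[v_j\mid x_1,\dots,x_D]$ over positions of the covariates in the windows of $Q$, where $v_j$ is defined by \eqref{eq:v}. Then $b=p[c]-p$ satisfies, uniformly in $x$,
\[
\|\Pi_\ell b(\cdot|x)\|_\infty\lesssim M_\ell^{-\beta}\quad(\ell\le L),\qquad\|\Pi_\ell b(\cdot|x)\|_\infty\lesssim2^{-\ell\beta}\quad(\ell>L).
\]
\end{lemma}

\begin{proof}
The function $\theta_{\ell j}(x)=\langle e_{\ell j},p(\cdot|x)\rangle$ has $\cH^\beta$-norm at most $R\|e_{\ell j}\|_1\lesssim2^{-\ell q/2}$. For $\ell\le L$, write its Taylor polynomial of degree $r$ at $x_Q$ as $\sum_\alpha t_\alpha u_Q(x)^\alpha$. The remainder is $O(2^{-\ell q/2}M_\ell^{-\beta})$ on $Q$. By \eqref{eq:weights},
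\[
\E_p[v_j\mid x_1,\dots,x_D]=\sum_th_{\alpha t}\,\theta_{\ell j}(x_t)=t_\alpha+O(2^{-\ell q/2}M_\ell^{-\beta}).
\]
As $|u_Q(x)^\alpha|\le1$ on $Q$, we obtain $|\langle e_{\ell j},b(\cdot|x)\rangle|\lesssim2^{-\ell q/2}M_\ell^{-\beta}$. The first claim now follows from \eqref{eq:basis}. For $\ell>L$ we have $\Pi_\ell b=-\Pi_\ell p$, and we use \eqref{eq:decay} and \eqref{eq:basis}.
\end{proof}

\section{Proofs of Bootstrap Convergence}\label{app:upper}

\subsection{The pivotal error process}

\begin{proof}[Proof of Theorem \ref{thm:pivot}]
We have $n^{(d+q)/(2\beta+d+q)}\le J\le n$ and $2^L\asymp J^{1/(d+q)}$. Also $Jw_\ell^32^{-\ell q}\gtrsim J^{d/(d+q)}L^{-6}\to\infty$, so the rounding in \eqref{eq:tuning} affects only constants. It follows that
\begin{equation}\label{eq:K}
K_0\asymp s^{-2},\qquad K_\ell\asymp\frac{2^{\ell q}}{w_\ell^2\bar s^2}\quad(1\le\ell\le L),\qquad D\sum_\ell m_\ell M_\ell^d\lesssim J\le n.
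\end{equation}
The last sum is the number of coefficients. In particular, $K_\ell\gtrsim\log^2n$ and $K_\ell\varpi_\ell\gtrsim\log^2n$ for all $\ell$.

Put $\sigma_\ell^2=64A_\ell^2\varpi_\ell/K_\ell\asymp1/K_\ell$. The output of Algorithm \ref{alg:gauss} estimates the mean of the marks, which is $A_\ell^{-1}$ times the mean of $v$. In Step 3 of Algorithm \ref{alg:learner} and below, $\wh c_{\ell Q\alpha}$ denotes this output expressed in the units of $v$, that is,
\[
(\wh c_{\ell Q\alpha j})_{j\le m_\ell}=A_\ell\,\wh\theta.
\]
Let $\xi_{\ell Q\alpha j}$ be independent standard normal variables, and define $G=p[(\sigma_\ell\xi_{\ell Q\alpha j})]-2^{-q}$. By \eqref{eq:K}, $2^{\ell q/2}\sigma_\ell\lesssim w_\ell\bar s$ for all $\ell$. Hence \eqref{eq:basis} and orthonormality give
\[
\|G\|_\infty\lesssim\bar s\max|\xi_{\ell Q\alpha j}|,\qquad\E\|G(\cdot|x)\|_2^2\le D\sum_\ell m_\ell\sigma_\ell^2\lesssim\bar s^2.
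\]
If $Q$ is the level-zero cube containing $x$, then
\[
\operatorname{Var}\langle y_1,G(\cdot|x)\rangle=\sigma_0^2\|y_1\|_2^2\sum_\alpha u_Q(x)^{2\alpha}\asymp s^2,
\]
because the sum lies in $[1,D]$.

\emph{Small probabilities.}
The number of covariates of block $\ell$ in a window is binomial with mean at least $8DK_\ell$. By Chernoff's bound, it is below $4DK_\ell$ with probability at most $e^{-DK_\ell}$. Union bounds and \eqref{eq:K} now show that each of
\begin{equation}\label{eq:small}
\Pbb(\Omega^c),\qquad\Pbb(\|G\|_\infty>C_l/4),\qquad\sum_{\ell,Q,\alpha}\big(6m_\ell e^{-2K_\ell\varpi_\ell}+e^{-2K_\ell}\big)
\end{equation}
is at most $\delta_n/3$, for a sufficiently small constant $c$ in $\delta_n$.

Suppose that the responses have a conditional density bounded by $2C_u$. Given the covariates, each mark $V$ of level $\ell$ then satisfies
\begin{equation}\label{eq:marks}
\E V=\frac{\E v}{A_\ell},\qquad\Pbb(V\in\{\pm\mathbf e_j\})=\frac{\E|v_j|}{A_\ell}\le\frac{2C_uH\|e_{\ell j}\|_1}{A_\ell}\le\varpi_\ell.
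\end{equation}

\emph{The sampling law.}
Condition on which window of its own level, if any, contains each covariate. This information determines $\Omega$, and we suppose that $\Omega$ holds. The observations remain independent, and those in a given window have the law of $(X,Y)$ given that $X$ lies in that window. So the marks allotted to $(\ell,Q,\alpha)$ are i.i.d., and different groups are independent. The means $\bar c_{\ell Q\alpha j}:=\E v_j$ do not depend on the conditioning information. Put $b_p=p[\bar c]-p$.

By Lemma \ref{lem:approx} and \eqref{eq:dual}, $|\langle y_1,b_p(\cdot|x)\rangle|\lesssim M_0^{-\beta}\le(ns^2)^{-\beta/d}\le r_n$. For $\ell\ge1$,
\begin{equation}\label{eq:M}
M_\ell^{-\beta}\le J^{-\beta/d}\,2^{\ell\beta q/d}\,w_\ell^{-3\beta/d}.
\end{equation}
The projections of the continuous function $p(\cdot|x)$ onto $\mathbb V_\ell$ converge uniformly. Summing the bounds of Lemma \ref{lem:approx} with \eqref{eq:sums} therefore yields $\|b_p\|_\infty\lesssim r_n+J^{-\beta/(d+q)}\le2\epsilon_n$. This completes \eqref{eq:sizes}, and shows that $\|b_p\|_\infty\le C_l/4$ for large $n$.

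By Lemma \ref{lem:gauss}, \eqref{eq:small} and \eqref{eq:marks}, the conditional law of $p[\wh c]$ is within $\delta_n/3$ of $\Law(p+b_p+G)$. When $\|G\|_\infty\le C_l/4$, the function $p+b_p+G$ takes values in $[C_l/2,C_u+C_l/2]$, and Step 4 leaves it unchanged. Adding the three terms in \eqref{eq:small} proves the first total-variation bound. It also shows that
\[
\Omega':=\Omega\cap\{C_l/2\le p[\wh c]\le C_u+C_l/2\}
\]
has probability at least $1-\delta_n$.

\emph{The bootstrap law.}
Condition on $\mathscr F$ and suppose that $\Omega'$ holds. The covariates are unchanged, so $\Omega$ holds for the bootstrap sample too. For $x$ in a cube $Q$ of level $\ell$,
\[
\langle e_{\ell j},\wh p(\cdot|x)\rangle=\sum_\alpha\wh c_{\ell Q\alpha j}\,u_Q(x)^\alpha.
\]
By \eqref{eq:weights}, every bootstrap tuple allotted to $(\ell,Q,\alpha)$ has $\E^*v_j=\wh c_{\ell Q\alpha j}$, wherever its covariates lie in their windows. Its group therefore consists of independent marks with exactly the same mean, and these satisfy \eqref{eq:marks}. Lemma \ref{lem:gauss} shows that $\Law^*(p[\wh c^*])$ is within $\delta_n/3$ of the law of $\wh p+G$, with $\wh p$ held fixed. When $\|G\|_\infty\le C_l/4$, this function takes values in $[0,2C_u]$, and Step 4 again leaves it unchanged. This proves the second bound.
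\end{proof}

\subsection{Upper bounds for Algorithm \ref{alg:learner}}

\begin{proof}[Proof of Theorems \ref{thm:frontier}(ii) and \ref{thm:reg}(ii)]
Every error satisfies $\|u\|_{\cG_\gamma}\le\|u\|_1\le2$. Theorem \ref{thm:pivot} therefore gives
\[
\E\|(\wh p-p)(\cdot|x)\|_{\cG_\gamma}\le\|b_p(\cdot|x)\|_{\cG_\gamma}+\E\|G(\cdot|x)\|_{\cG_\gamma}+2\delta_n.
\]
By \eqref{eq:sizes}, $\cR_0\lesssim\bar s$ and $\cR_\infty\lesssim s$.

In the definition of $\cW_{\cG_\gamma}(\mathsf L_{p,x},\wh{\mathsf L}_x)$, we may assume that $F(0)=0$ and then truncate $F$ to $[-2,2]$. On $\Omega'$, replacing the two laws by those of $b_p+G$ and $G$ changes each integral by at most $4\delta_n$. Off $\Omega'$, the distance is at most $4$. Thus
\[
\cE_\gamma\le\sup_{p,x}\|b_p(\cdot|x)\|_{\cG_\gamma}+12\delta_n.
\]
The term $\delta_n$ is smaller than every power of $1/n$. For $\gamma=\infty$, the claim follows from \eqref{eq:sizes}. If $s\ge\epsilon_n$, then $J=ns^2$ and \eqref{eq:M} holds also for $\ell=0$. Lemma \ref{lem:approx} and \eqref{eq:dual} give
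\[
\|b_p(\cdot|x)\|_{\cG_\gamma}\lesssim J^{-\beta/d}\sum_{\ell=0}^L2^{\ell(\beta q/d-\gamma')}w_\ell^{-3\beta/d}+J^{-\frac{\beta+\gamma'}{d+q}}.
\]
By \eqref{eq:sums}, this is $O(J^{-\beta/d})$ for $\gamma>\beta q/d$ and $O(J^{-(\beta+\gamma)/(d+q)})$ for $\gamma<\beta q/d$. At equality it is $O(J^{-\beta/d}L^{1+6\beta/d})$.

Finally, let $\Phi_x$ be the distribution function of $\langle y_1,G(\cdot|x)\rangle$. Its density is $O(1/s)$. The distribution function of $\wh f(x)-f(x)$ is therefore uniformly within
\[
O\big(s^{-1}(ns^2)^{-\beta/d}\big)+\delta_n=O\big((r_n/s)^{1+2\beta/d}\big)
\]
of $\Phi_x$. On $\Omega'$, the bootstrap distribution function is within $\delta_n$ of $\Phi_x$. This bounds $\cK$. It also places $\wh z_t(x)$, on $\Omega'$, between the deterministic numbers $\Phi_x^{-1}(t\pm2\delta_n)$, read as $\pm\infty$ outside $(0,1)$. The coverage bound follows.
\end{proof}

\subsection{A learner with values in $\cP$}

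\begin{proof}[Proof of Theorem \ref{thm:holder}(ii)]
Form the tuples of Section \ref{sec:learner} with
\[
L=\Big\lceil\frac{\log_2n}{2\beta+d+q}\Big\rceil,\qquad M_\ell=\big\lceil(w_\ell n2^{-\ell q})^{1/(2\beta+d)}\big\rceil\quad(0\le\ell\le L).
\]
Then $K_\ell\asymp2^{\ell q}M_\ell^{2\beta}$ exceeds a fixed positive power of $n$, so $\Pbb(\Omega^c)\le1/n$ by the Chernoff bound above. On $\Omega$, let $\widetilde c_{\ell Q\alpha j}$ be the plain average of $v_j$ over the $4K_\ell$ allotted tuples, and put $\widetilde p=p[\widetilde c]$.

Fix any covariates for which $\Omega$ holds, and let the responses be independent with any conditional density $p'\in\cP$. Then $\operatorname{Var}(v_j)\le C_uH^2$. With Lemma \ref{lem:approx}, for $\ell\le L$,
\[
\E\|\Pi_\ell(\widetilde p-p')(\cdot|x)\|_2^2\lesssim M_\ell^{-2\beta}+m_\ell/K_\ell\lesssim M_\ell^{-2\beta}.
\]
Let $t_{n,\gamma}$ be the claimed rate, including the logarithmic factor in the critical case. By \eqref{eq:dual} and \eqref{eq:sums},
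\[
\E\|(\widetilde p-p')(\cdot|x)\|_{\cG_\gamma}\lesssim r_n\sum_{\ell=0}^L2^{\ell(\frac{\beta q}{2\beta+d}-\gamma')}w_\ell^{-\frac{\beta}{2\beta+d}}+2^{-L(\beta+\gamma')}\lesssim t_{n,\gamma}.
\]
This applies also to $\gamma=0$, for which $t_{n,0}=\epsilon_n$. Hence $\E\|\widetilde p-p'\|_\star\lesssim1$, where
\[
\|u\|_\star:=\int\Big(\frac{\|u(\cdot|x)\|_1}{\epsilon_n}+\frac{\|u(\cdot|x)\|_{\cG_\gamma}}{t_{n,\gamma}}\Big)p_X(x)\dd x.
\]

Fix a sequence that is dense in $\cP$ for the uniform norm. On $\Omega$, let $\wh p$ be its first element with $\|\wh p-\widetilde p\|_\star\le\inf_{p''\in\cP}\|p''-\widetilde p\|_\star+1$. Off $\Omega$, let $\wh p=2^{-q}\in\cP$. On $\Omega$ we have $\|\wh p-p'\|_\star\le2\|\widetilde p-p'\|_\star+1$, whose conditional expectation is $O(1)$.

Taking $p'=p$ bounds $\cR_0$ and $\cR_\gamma$. The bound is conditional on the covariates and uniform in $p'$, so it also applies to the bootstrap sample given $\mathscr F$, with $p'=\wh p$. The result follows from
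\[
\cW_{\cG_\gamma}(\mathsf L_{p,x},\wh{\mathsf L}_x)\le\E\|(\wh p-p)(\cdot|x)\|_{\cG_\gamma}+\E^*\|(\wh p^*-\wh p)(\cdot|x)\|_{\cG_\gamma},
\]
since $\Omega^c$ contributes $O(1/n)$.
\end{proof}

\section{Minimax Lower Bounds}\label{app:lower}

In this section, $\wh{\mathsf L}_x$ is any estimator of $\mathsf L_{p,x}$. It may depend on the data, on the seed of the learner, and on further independent seeds.

\subsection{A family of alternatives}

Choose $\psi\in C_c^\infty((-1,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]^d$. Choose a nonzero $\phi\in C_c^\infty((-1,1)^q)$ that is odd in $y_1$, with $y_1\phi(y)\ge0$, $\|\phi\|_\infty\le1$ and $\|\phi\|_1\le1$.

For integers $1\le m\le M$, partition $\cX$ into $M^d$ equal cubes $Q_k$ with centers $x^{(k)}$, and $\cY$ into $m^q$ equal cubes with centers $y^{(j)}$. Put $\psi_k(x)=\psi(M(x-x^{(k)}))$ and $\phi_j(y)=\phi(m(y-y^{(j)}))$. For $\omega\in\{0,1\}^{m^q\times M^d}$, define
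\[
p_\omega(y|x)=2^{-q}+a\sum_{j,k}\omega_{jk}\phi_j(y)\psi_k(x),\qquad a=c_0M^{-\beta}.
\]
For $m=M$, this is the type of family used in Appendix D of \citet{chang}. The summands have disjoint supports, so the derivatives of order $i$ of the sum are $O(M^i)$. Using orders $r$ and $r+1$ together with $\min\{1,t\}\le t^{\beta-r}$, its $\cH^\beta$-norm is $O(M^\beta)$. Since $\int\phi=0$, all $p_\omega$ lie in $\cP$ for a sufficiently small constant $c_0\le1$.

\emph{Test functions.}
If $\gamma<\infty$, take $g_j=\kappa\phi_j$ with $\kappa=c_\gamma m^{-\gamma}$. By the same derivative bounds, we can fix $c_\gamma>0$ so that $\sum_j\pm g_j\in\cG_\gamma$ for all choices of signs. If $\gamma=\infty$, take $m=1$, $\kappa=1$ and $g_1(y)=y_1$. In both cases, for a constant $c_1\in(0,1]$,
\begin{equation}\label{eq:tests}
\begin{gathered}
\sum_j|\langle g_j,u\rangle|\le\min\{\|u\|_{\cG_\gamma},\kappa\|u\|_1\},\\
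\langle g_j,\phi_i\rangle=c_1\kappa m^{-q}\mathbf 1\{i=j\},\qquad\|g_j\|_1\le2^q\kappa m^{-q}.
\end{gathered}
\end{equation}
If $\chi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $u\mapsto\sum_j\pm\chi(\langle g_j,u\rangle)$ is $1$-Lipschitz for $\|\cdot\|_{\cG_\gamma}$. Choosing the signs gives
\begin{equation}\label{eq:Wlower}
\cW_{\cG_\gamma}(\mu,\nu)\ge\sum_j\Big|\int\chi(\langle g_j,u\rangle)\,(\mu-\nu)(\mathrm du)\Big|.
\end{equation}
We write $\Delta:=c_1\kappa m^{-q}a$.

\emph{Neighbors.}
Call $k$ \emph{light} if $P_X(Q_k)\le2M^{-d}$. At least half of the indices are light. Let $\omega^0,\omega^1$ differ only at $(j,k)$, where they equal $0$ and $1$, and let $k$ be light. The $\chi^2$-divergence between the corresponding laws of one observation is at most $2a^2/(C_lM^dm^q)$. By $\mathrm{KL}\le\chi^2$, additivity of KL and Pinsker's inequality, the joint laws of the data and seeds are within total-variation distance
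\[
\eta:=a\Big(\frac{n}{C_lM^dm^q}\Big)^{1/2}.
\]
If $\eta\le1/2$, integration against the minimum of the two laws shows that every statistic $\wh\mu$ and all real $\mu_0,\mu_1$ satisfy
\begin{equation}\label{eq:twopoint}
\tfrac12\E_{\omega^0}|\wh\mu-\mu_0|+\tfrac12\E_{\omega^1}|\wh\mu-\mu_1|\ge\tfrac14|\mu_0-\mu_1|.
\end{equation}

\subsection{Learners with small risk}

\begin{proof}[Proof of Theorems \ref{thm:frontier}(i) and \ref{thm:reg}(i)]
Under $p_\omega$, let $T_j(x)=\langle g_j,(\wh p-p_\omega)(\cdot|x)\rangle$. By \eqref{eq:tests}, the risk hypothesis of either theorem implies
\begin{equation}\label{eq:budget}
\sum_j\int\E_\omega|T_j(x)|\,p_X(x)\dd x\le\kappa s\qquad\text{for all }\omega.
\end{equation}
Put $C_0=32/c_X\ge2$, $\tau=C_0\kappa m^{-q}s$ and $C_1=\max\{1,64C_0^2/(C_lc_1^2)\}$. We will choose $m$ and $M$ so that
\begin{equation}\label{eq:choice}
M^dm^q\ge C_1ns^2,\qquad a\le s.
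\end{equation}
These conditions give $\Delta\le\tau/2$ and $\eta\le c_1a/(8C_0s)=\Delta/(8\tau)\le1/16$.

Let $\chi(t)=\max\{-\tau,\min\{t,\tau\}\}$, and define
\[
\mu_j(\omega,x)=\E_\omega\chi(T_j(x)),\qquad\wh\mu_j(x)=\int\chi(\langle g_j,u\rangle)\,\wh{\mathsf L}_x(\mathrm du).
\]
Let $S$ be the union, over light $k$, of the cubes $\{x:\|x-x^{(k)}\|_\infty\le1/(2M)\}$. Each has volume $M^{-d}$, so $P_X(S)\ge c_X/2$.

Fix $x\in S\cap Q_k$, so that $\psi_k(x)=1$. Let $\omega^0,\omega^1$ be neighbors at $(j,k)$, and put $T=\langle g_j,(\wh p-p_{\omega^0})(\cdot|x)\rangle$. The error $T_j(x)$ equals $T$ under $\omega^0$ and $T-\Delta$ under $\omega^1$. Since $\chi$ is nondecreasing and takes values in $[-\tau,\tau]$,
\begin{align*}
\mu_j(\omega^0,x)-\mu_j(\omega^1,x)
&=\E_{\omega^0}[\chi(T)-\chi(T-\Delta)]+(\E_{\omega^0}-\E_{\omega^1})\chi(T-\Delta)\\
&\ge\Delta\,\Pbb_{\omega^0}(|T|\le\tau/2)-2\tau\eta\\
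&\ge\Delta\Big(\frac34-\frac2\tau\E_{\omega^0}|T|\Big).
\end{align*}

Let $\bar\E$ denote expectation with $\omega$ uniformly distributed. Apply \eqref{eq:twopoint} and average over the other coordinates of $\omega$. The average of $\E_{\omega^0}|T|$ is at most $2\bar\E|T_j(x)|$, so
\[
\bar\E|\wh\mu_j(x)-\mu_j(\omega,x)|\ge\frac\Delta4\Big(\frac34-\frac4\tau\bar\E|T_j(x)|\Big).
\]
Sum over $j$, integrate over $S$, and use \eqref{eq:budget}:
\begin{equation}\label{eq:main}
\bar\E\int_S\sum_j|\wh\mu_j(x)-\mu_j(\omega,x)|\,p_X(x)\dd x
\ge\frac{\Delta m^q}4\Big(\frac{3c_X}8-\frac4{C_0}\Big)=\frac{c_Xc_1}{16}\kappa a.
\end{equation}
By \eqref{eq:Wlower}, $\cE_\gamma\gtrsim\kappa M^{-\beta}$.

It remains to choose $m$ and $M$. For $s\ge r_n$, take $m=1$ and $M=\lceil(C_1ns^2)^{1/d}\rceil$. Then $a\le(ns^2)^{-\beta/d}\le s$, so \eqref{eq:choice} holds and $\cE_\gamma\gtrsim(ns^2)^{-\beta/d}$. For $s\ge\epsilon_n$ and $\gamma<\infty$, we may also take $m=M=\lceil(C_1ns^2)^{1/(d+q)}\rceil$. Then $a\le(ns^2)^{-\beta/(d+q)}\le s$, and $\cE_\gamma\gtrsim(ns^2)^{-(\beta+\gamma)/(d+q)}$. This proves the Wasserstein bounds.

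For the Kolmogorov bound, take $\gamma=\infty$ and the first choice of $M$. Any distribution functions $F_1,F_2$ satisfy
\[
\Big|\int\chi\dd(F_1-F_2)\Big|=\Big|\int_{-\tau}^\tau(F_1-F_2)(t)\dd t\Big|\le2\tau\|F_1-F_2\|_\infty.
\]
Thus \eqref{eq:main} yields $\cK\gtrsim a/s\asymp(r_n/s)^{1+2\beta/d}$.
\end{proof}

\subsection{Learners with H\"older fits}

\begin{proof}[Proof of Theorem \ref{thm:holder}(i)]
Let $\zeta$ be $\psi$ minus its $L^2(\cX)$-projection onto the polynomials of degree at most $r$. It is bounded and orthogonal to these polynomials. Since $\psi$ is not a polynomial, $c_2:=\int_\cX\zeta\psi=\int_\cX\zeta^2>0$. Put $\zeta_k(x)=\zeta(M(x-x^{(k)}))$ and
\[
U_{jk}(u)=M^d\int_{Q_k}\zeta_k(x)\,\langle g_j,u(\cdot|x)\rangle\dd x.
\]
Subtracting from $\wh p(y|\cdot)$ its Taylor polynomial at $x^{(k)}$ does not change $U_{jk}(\wh p)$. By \eqref{eq:tests}, for a constant $C_2$, almost surely,
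\[
|U_{jk}(\wh p)|\le C_2\rho\kappa m^{-q}M^{-\beta}.
\]

Let $\mu_{jk}(\omega)=\E_\omega U_{jk}(\wh p-p_\omega)$. For neighbors at $(j,k)$ with $k$ light, we have $U_{jk}(p_{\omega^1}-p_{\omega^0})=c_2\Delta$. Therefore
\[
\mu_{jk}(\omega^0)-\mu_{jk}(\omega^1)\ge c_2\Delta-2C_2\rho\kappa m^{-q}M^{-\beta}\eta.
\]
Suppose that $M^{2\beta+d}m^q\ge C_3n\rho^2$. Then $\rho M^{-\beta}\eta\le a/\sqrt{C_lC_3}$. For a sufficiently large constant $C_3$, this gives $\eta\le1/2$ and makes the last display at least $c_2\Delta/2$. Apply \eqref{eq:twopoint} to
\[
\wh\mu_{jk}=M^d\int_{Q_k}\zeta_k(x)\int\langle g_j,u\rangle\,\wh{\mathsf L}_x(\mathrm du)\dd x,
\]
which is almost surely well defined unless $\cE_\gamma=\infty$. We obtain $\bar\E|\wh\mu_{jk}-\mu_{jk}(\omega)|\ge c_2\Delta/8$.

On the other hand, \eqref{eq:Wlower} with $\chi(t)=t$ gives
\[
\sum_j|\wh\mu_{jk}-\mu_{jk}(\omega)|\le\frac{\|\zeta\|_\infty M^d}{c_X}\int_{Q_k}\cW_{\cG_\gamma}(\mathsf L_{p_\omega,x},\wh{\mathsf L}_x)\,p_X(x)\dd x.
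\]
Summing over the at least $M^d/2$ light indices yields $\cE_\gamma\gtrsim m^q\Delta\asymp\kappa M^{-\beta}$. The choice $m=1$, $M=\lceil(C_3n\rho^2)^{1/(2\beta+d)}\rceil$ gives the first exponent in $\fb(\gamma)$. For $\gamma<\infty$, the choice $m=M=\lceil(C_3n\rho^2)^{1/(2\beta+d+q)}\rceil$ gives the second.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Gaussianization}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Put $\lambda=K\varpi$, so that $\sigma^2=32\lambda$. Extend the inputs by independent copies of $V_1$. Since $\Pbb(\nu>4K)\le e^{-4K}\E e^\nu\le e^{-2K}$, we may count over all $i\le\nu$ at a cost of $e^{-2K}$. Let $c$ range over the $2m$ types $(j,\pm)$, with counts $Z_c$.

\emph{The negative part of the kernel.}
Let $\mathrm{He}_l$ be the monic Hermite polynomials, which satisfy $\E\,\mathrm{He}_l(\xi)^2=l!$ for $\xi\sim\mathcal N(0,1)$. By the Rodrigues and addition formulas,
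\[
\frac{k_z(t)}{\varphi_\sigma(t)}=\sum_{l=0}^z\binom zl\sigma^{-l}\mathrm{He}_l(t/\sigma)=\sigma^{-z}\mathrm{He}_z(\sigma+t/\sigma).
\]
The zeros of $\mathrm{He}_z$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{z-1}$. They are therefore at most $2\sqrt z$, and $k_z(t)<0$ forces $t/\sigma<2\sqrt z-\sigma$. Since $(\sigma-2\sqrt z)_+^2\ge\sigma^2/2-4z$, this region has $\varphi_\sigma$-probability at most $\exp(2z-\sigma^2/4)$.

As $\int k_z=1$, we have $\|k_z-\bar k_z\|_1=2\int\max\{-k_z,0\}$. Cauchy--Schwarz and the triangle inequality in $L^2(\varphi_\sigma)$ now give
\[
\|k_z-\bar k_z\|_1\le\Psi(z):=2e^{-\sigma^2/8}e^z\sum_{l\ge0}\binom zl\sigma^{-l}\sqrt{l!}.
\]
For $Z\sim\mathrm{Poisson}(\lambda)$, we have $\E[e^Z\binom Zl]=e^{(e-1)\lambda}(e\lambda)^l/l!$. Cauchy--Schwarz with weights $2^{-l}$ gives $\sum_lt^l/\sqrt{l!}\le\sqrt2e^{t^2}$. Hence
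\begin{equation}\label{eq:Psi}
\E\Psi(Z)\le2\sqrt2\exp\Big\{\Big(-4+(e-1)+\frac{e^2}{32}\Big)\lambda\Big\}\le3e^{-2\lambda}.
\end{equation}

\emph{Comparison with independent Poisson counts.}
The counts $Z_c$ need not be Poisson or independent. However, $\prod_c\binom{Z_c}{l_c}$ is the number of families of disjoint sets $I_c\subset\{1,\dots,\nu\}$ with $|I_c|=l_c$ such that $V_i$ has type $c$ for all $i\in I_c$. Put $l=\sum_cl_c$. Given $\nu$, there are $\nu(\nu-1)\cdots(\nu-l+1)/\prod_cl_c!$ candidate families, and each qualifies with probability at most $\varpi^l$. The factorial moments of $\nu$ are $K^l$, so
\[
\E\prod_c\binom{Z_c}{l_c}\le\prod_c\frac{\lambda^{l_c}}{l_c!}.
\]
The right side is the value for independent $\mathrm{Poisson}(\lambda)$ counts. The identity
\[
e^z\binom zl=e^l\sum_{i\ge l}\binom il(e-1)^{i-l}\binom zi
\]
shows that $1+\Psi(z)$ is a series in the functions $\binom zi$ with nonnegative coefficients. Expanding the product and using \eqref{eq:Psi}, we obtain
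\begin{equation}\label{eq:product}
\E\Big\|\bigotimes_ck_{Z_c}-\bigotimes_c\bar k_{Z_c}\Big\|_1\le\E\prod_c\big(1+\Psi(Z_c)\big)-1\le\exp(6me^{-2\lambda})-1.
\end{equation}

\emph{The signed kernel is exact.}
By \eqref{eq:product}, $\E\bigotimes_ck_{Z_c}$ is a finite signed measure. Consider its image under the map $(T_j^+,T_j^-)_j\mapsto(T_j^+-T_j^-)_j$. The Fourier transform of $k_z$ is $(1+\mathrm it)^ze^{-\sigma^2t^2/2}$. So the image has Fourier transform
\begin{align*}
e^{-\sigma^2\|t\|^2}\,\E\prod_j(1+\mathrm it_j)^{Z_j^+}(1-\mathrm it_j)^{Z_j^-}
&=e^{-\sigma^2\|t\|^2}\,\E\prod_{i\le\nu}(1+\mathrm i\,t\cdot V_i)\\
&=e^{-\sigma^2\|t\|^2}\,\E(1+\mathrm i\,t\cdot\theta)^\nu
=e^{\mathrm iKt\cdot\theta-\sigma^2\|t\|^2}.
\end{align*}
Only independence and the common mean were used. The image is therefore $\mathcal N(K\theta,64\lambda\mathbf I_m)$.

The image of $\E\bigotimes_c\bar k_{Z_c}$ is the law of $K\wh\theta$. By \eqref{eq:product}, the two are within total-variation distance $\frac12\{\exp(6me^{-2\lambda})-1\}$. This is at most $6me^{-2\lambda}$ when $6me^{-2\lambda}\le1$, and otherwise the lemma is trivial.
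\end{proof}

\subsection{Monte Carlo averages}

\begin{proof}[Proof of Lemma \ref{lem:mc}]
Each Monte Carlo error has mean absolute value at most $N^{-1/2}$. One such error enters the sampling law and two enter the bootstrap law. The triangle inequality gives
\begin{equation}\label{eq:mc}
|\cE^{(N)}-\cE_\infty|\le3N^{-1/2}.
\end{equation}

The distance $\cW_1$ is at least the difference of the two means. This difference is $|\wh f_N(x)-t(x)|$, where $t(x)=\E^*\wh f^*(x)-\E\wh f(x)+f(x)$ is $\mathscr F$-measurable. Given $\mathscr F$, let $\wh f_N'(x)$ be an independent copy of $\wh f_N(x)$, and let $Y,Y'$ be independent draws from $\wh p(\cdot|x)$. Khintchine's inequality states that independent uniform signs $\varepsilon_i$ satisfy $\E|\sum_i\varepsilon_id_i|\ge(\sum_id_i^2/2)^{1/2}$. For $N$ terms, the right side is at least $(2N)^{-1/2}\sum_i|d_i|$. By symmetrization,
\[
\E\big[|\wh f_N(x)-t(x)|\,\big|\,\mathscr F\big]\ge\frac12\E\big[|\wh f_N(x)-\wh f_N'(x)|\,\big|\,\mathscr F\big]\ge\frac{\E[|(Y-Y')_1|\mid\mathscr F]}{2\sqrt{2N}}.
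\]
The last numerator is at least $c_3-2\|(\wh p-p)(\cdot|x)\|_1$, where $c_3=C_l^2\iint|y_1-y_1'|\dd y\dd y'>0$. With $c_*=c_3/4$, we obtain $\cE^{(N)}\gtrsim N^{-1/2}$. Together with \eqref{eq:mc}, this gives
\[
\cE_\infty+N^{-1/2}\le\cE^{(N)}+4N^{-1/2}\lesssim\cE^{(N)}\le\cE_\infty+3N^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
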